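\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{The error threshold for Kingman genealogies\\ in non-neutral population models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rapid mutation must be to guarantee a Kingman genealogy in a population of $N$ particles with bounded fitness and multinomial resampling.
Suppose that fitnesses differ by at most a fixed factor $\gamma>1$, and that the mutation kernels have Dobrushin coefficient at most $\delta_N$.
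Every such sequence of models has a Kingman limit if and only if $\sqrt N(1-\gamma\delta_N)\to\infty$.
Sufficiency holds on a deterministic timescale, for time-dependent models on any Polish space, without transition densities.
On the boundary $\gamma\delta_N=1$, which is Eigen's error threshold, we exhibit a stationary two-type model with rare back mutation whose genealogy converges in finite-dimensional distributions to the $\Lambda$-coalescent with $\Lambda(\rmd x)\propto x^{1/2}(2-x)^{-3/2}\rmd x$.
Its mutation kernel mixes in a bounded number of generations, yet no time change gives it a Kingman limit.
\end{abstract}

\section{Introduction}

Genealogies of interacting particle systems with selection, including sequential Monte Carlo (SMC) algorithms, have been studied in a series of articles \cite{KJJS20,BJJK21,BJJK23,KJJS24}.
In the last of these, Koskela, Jenkins, Johansen and Span\`o allow fitness to be hereditary and give conditions for convergence to the Kingman coalescent.
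They verify the conditions under strong mixing, a two-sided pointwise bound on transition densities.
They also suggest that much less should be needed: fitnesses bounded above and below, and mutation which mixes faster than lineages coalesce.
This article finds the exact extent to which those two properties suffice under multinomial resampling, when mixing is measured by the Dobrushin coefficient.
Mutation has to outpace selection, and it has to do so by a margin larger than $N^{-1/2}$.

We label generations by $k=\ldots,-2,-1,0$, so that time runs forwards and the sample is taken in generation zero.
Generation $k$ consists of particles at locations $X_k(1),\ldots,X_k(N)$ in a Polish space $\calX$.
A \emph{model} is a sequence of potentials (fitnesses) $g_k:\calX\to(0,\infty)$ and Markov (mutation) kernels $M_k$, for $k<0$.
It may depend on $N$.
Given the history $\calF_k$ up to generation $k$, the pairs $(a_k(i),X_{k+1}(i))$, $i\in[N]:=\{1,\ldots,N\}$, are independent, with
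\begin{equation}\label{eq:dynamics}
\bbP(a_k(i)=m,\ X_{k+1}(i)\in\rmd x\mid\calF_k)=\frac{g_k(X_k(m))}{\sum_{l=1}^N g_k(X_k(l))}\,M_k(X_k(m),\rmd x).
\end{equation}
Here $a_k(i)$ is the parent of particle $i$.
A \emph{particle system} is any process, stationary or not, which satisfies \eqref{eq:dynamics} for all $k<0$.
It is a Wright--Fisher population with selection, or equivalently an SMC algorithm with multinomial resampling.

For $r\ge0$, let $G_r^{N,n}$ be the partition of $[n]$ which groups particles $1,\ldots,n$ of generation zero by their ancestors in generation $-r$.
We say that a sequence of particle systems \emph{has a Kingman limit} if, for every $n$, there are non-decreasing right-continuous time changes $\tau_N$ such that $(G^{N,n}_{\tau_N(t)})_{t\ge0}$ converges weakly to the Kingman $n$-coalescent in the Skorokhod $J_1$ topology.
The time changes may be random and may depend on $n$, as they do in \cite[Theorem 1]{KJJS24}.

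Write $\|\nu-\nu'\|:=\sup_A|\nu(A)-\nu'(A)|$, and let $\calC(\gamma,\delta)$ be the class of models with
\begin{equation}\label{eq:class}
g_k(x)\le\gamma g_k(y)\quad\text{and}\quad\|M_k(x,\cdot)-M_k(y,\cdot)\|\le\delta\qquad\text{for all }k,x,y.
\end{equation}
When $\delta$ is bounded away from one, mutation forgets its starting point in a bounded number of generations.
Theorem \ref{thm:sharp} states that, for fixed $\gamma>1$, membership of $\calC(\gamma,\delta_N)$ guarantees a Kingman limit if and only if
\begin{equation}\label{eq:criterion}
\sqrt N\,(1-\gamma\delta_N)\to+\infty.
\end{equation}
For models which may depend on the generation but not on $N$, the corresponding criterion is $\gamma\delta<1$.
Sufficiency comes from Theorem \ref{thm:kingman}, which also identifies a deterministic timescale.
Necessity comes from Theorem \ref{thm:lambda}, which computes the limiting genealogy of a stationary two-type model with $\gamma\delta_N=1-\theta/\sqrt N$, $\theta\ge0$, and rare back mutation.
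The limit is an explicit $\Lambda$-coalescent \cite{Pit99,Sag99}.

The equation $\gamma\delta=1$ is the error threshold of Eigen \cite{Eig71}: a type with relative fitness $\gamma$ and copying fidelity $\delta$ can maintain itself in an infinite population without back mutation only if $\gamma\delta>1$.
See \cite{Cer15} for finite populations.
Conditions on the product of a fitness ratio and a Dobrushin coefficient have also been used to prove stability of Feynman--Kac models by Giraud and Del Moral \cite{GDM17}.
Those works concern the distribution of types, whereas we show that the same threshold governs the genealogy.

Selection is already known to cause multiple mergers through recurrent sweeps \cite{DS05}, partial sweeps \cite{CR12} and rapid adaptation \cite{Sch17}.
Our example is closest to \cite{CR12}, where the size of a merger is also a functional of an allele's trajectory.
Here, however, the fit type has no net advantage, and it is absent for all but a vanishing fraction of the time.
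Its outbreaks resemble critical SIS epidemics, whose $N^{-1/2}$ scaling window and connection with Ornstein--Uhlenbeck passage times are described by Dolgoarshinnykh and Lalley \cite{DL06}.
That connection suggested the test function in Lemma \ref{lem:impact}.
To our knowledge, neither the criterion \eqref{eq:criterion} nor the limit in Theorem \ref{thm:lambda} has appeared before.

\section{A convergence theorem without strong mixing}\label{sec:kingman}

Consider a model in $\calC(\gamma,\delta)$ with $\gamma\delta<1$, and set
\begin{equation}\label{eq:constants}
\eps:=1-\gamma\delta,\qquad R:=\frac{\gamma(1-\delta)}{\eps}\ge1.
\end{equation}
The infinite-population dynamics are given by $\Phi_k(\nu)(f):=\nu(g_kM_kf)/\nu(g_k)$.
If $\nu(g_k)\ge\nu'(g_k)$, then the positive part of $g_k\nu/\nu(g_k)-g_k\nu'/\nu'(g_k)$ is at most $\gamma(\nu-\nu')^+$.
Hence $\|\Phi_k(\nu)-\Phi_k(\nu')\|\le\gamma\delta\|\nu-\nu'\|$, and there is a unique sequence of probability measures $(\eta_k)_{k\le0}$ with $\eta_{k+1}=\Phi_k(\eta_k)$.
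For $k\le l\le0$ define
\[
h_{l,l}:=1,\qquad h_{k,l}:=\frac{g_k\,M_kh_{k+1,l}}{\eta_k(g_k)}\quad(k<l),\qquad h_k:=h_{k,0}.
\]
Then $\eta_k(h_{k,l})=1$, and $h_k(x)$ is the reproductive value of a particle at $x$.
Our timescale is
\begin{equation}\label{eq:clock}
c_k:=\frac{\eta_k(h_k^2)}{N},\qquad\tau_N(t):=\max\Bigg\{r\ge0:\sum_{k=-r+1}^0c_k\le t\Bigg\}.
\end{equation}
Lemma \ref{lem:h}(a) in Appendix \ref{app:lemmas} gives $h_k\le R$.
Thus $1/N\le c_k\le R/N$ and $\lfloor Nt/R\rfloor\le\tau_N(t)\le Nt$.

\begin{thm}\label{thm:kingman}
Suppose that the $N$-particle system has a model in $\calC(\gamma_N,\delta_N)$, where $\sup_N\gamma_N<\infty$, $\gamma_N\delta_N<1$, and
\begin{equation}\label{eq:hyp}
\frac{N(1-\gamma_N\delta_N)^2}{1-\delta_N}\to\infty.
\end{equation}
Then, for every fixed $n$ and with $\tau_N$ given by \eqref{eq:clock}, the process $(G^{N,n}_{\tau_N(t)})_{t\ge0}$ converges weakly to the Kingman $n$-coalescent in the $J_1$ topology.
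\end{thm}

\begin{rem}
Theorem \ref{thm:kingman} covers kernels with atoms, and Gaussian kernels with a bounded, non-constant mean function, provided that $\gamma\delta<1$.
Neither kind satisfies the strong mixing condition of \cite[Proposition 1]{KJJS24}.
The two hypotheses are not nested, since strong mixing permits $\gamma\delta>1$.
We prove convergence directly and do not check the quenched conditions of \cite[Theorem 1]{KJJS24}.
\end{rem}

\begin{rem}
Weak selection is included.
If $\gamma_N=1+s_N$, and each child mutates to a parent-independent location with probability $u_N>s_N$, then $N(u_N-s_N)^2/u_N\to\infty$ implies \eqref{eq:hyp}.
\end{rem}

\begin{rem}
Weighting by reproductive value is classical for structured populations with fast migration \cite{Nag80}.
The quantities $\eta_k(h_k^2)$ also govern the fluctuations of SMC estimates of normalising constants \cite{BDD14}.
Part 3 below uses the perturbed test function method; see \cite{EK86}.
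The work lies in making the estimates hold throughout the range \eqref{eq:hyp}, without logarithmic losses, although reproductive values need not stay bounded.
\end{rem}

\begin{proof}
We give the particles neutral colours and follow their frequencies, weighted by reproductive value.
Part 1 removes a random normalisation from the one-step variance of these frequencies, and Part 2 bounds the accumulated variance.
Part 3 shows that the frequencies follow the Wright--Fisher diffusion.
Part 4 recovers the genealogy from the colours.

Put
\[
\rho:=\frac RN,\qquad\kappa:=\frac{R}{N\eps}.
\]
By \eqref{eq:hyp}, $\rho\le\kappa\to0$.
Also $R^2\le\gamma_NR/\eps=\gamma_N\kappa N$, so we may assume that $R\le\sqrt N$.
Throughout, $N$ is large, and implied constants do not depend on $N$, the generation or the model.

Each particle carries a colour from a finite set $A$, which its children inherit.
Let $\eta_k^N$ be the empirical measure of the (location, colour) pairs in generation $k$.
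Given $\calF_{k-1}$, these pairs are i.i.d., and we call their conditional law $\hat\eta_k^N$.
Define
\[
p_k(f):=\frac{\eta_k^N(h_kf)}{\eta_k^N(h_k)},\qquad
\hat p_k(f):=\frac{\hat\eta_k^N(h_kf)}{\hat\eta_k^N(h_k)},\qquad
P_kf:=\frac{M_k(h_{k+1}f)}{M_kh_{k+1}},
\]
where the Markov kernel $P_k$ leaves colours unchanged.
By \eqref{eq:dynamics} and the definition of $h_{k-1}$,
\begin{equation}\label{eq:linear}
\hat p_k=p_{k-1}P_{k-1}.
\end{equation}
The weights $W_i:=h_k(X_k(i))/\hat\eta_k^N(h_k)$ are conditionally i.i.d.\ with mean one, and lie in $[1/R,R]$ by Lemma \ref{lem:h}(a).
Set
\[
u_k:=\frac{\hat p_k(h_k)}{N},\qquad v_k:=\frac{\bbE[W_1^2\mid\calF_{k-1}]}{N}=\frac{u_k}{\hat\eta_k^N(h_k)}.
\]
For a polynomial $F$, write
\begin{equation}\label{eq:Gamma}
\Gamma_F(x,x'):=\tfrac12(x'-x)^\top\nabla^2F(x)(x'-x)-\nabla F(x)\cdot(x'-x).
\end{equation}
If $f$ takes values in a cube $[-1,1]^d$, then Lemma \ref{lem:step}(b) gives
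\begin{align}
\bbE[F(p_k(f))\mid\calF_{k-1}]-F(\hat p_k(f))
&=\frac{\hat p_k\big(h_k\,\Gamma_F(\hat p_k(f),f)\big)}{N\hat\eta_k^N(h_k)}+O(\sqrt\rho\,v_k)\label{eq:fine}\\
&=O(v_k).\label{eq:crude}
\end{align}

\textbf{Part 1.} We show that
\begin{equation}\label{eq:uv}
\bbE|v_k-u_k|\le C\kappa^{1/4}\,\bbE[u_k]\qquad\text{for all }k\le0.
\end{equation}
Let $L:=\lceil\kappa^{-1/2}/\eps\rceil$, so that $L\rho\le2\sqrt\kappa$, and let $j:=k-1-L$.
For $j\le i\le k-1$ define
\[
B_i:=\frac{\eta_i^N(h_{i,k})}{\eta_i^N(h_i)},\qquad
Z_i:=\frac{\eta_i^N(h_i)}{\hat\eta_i^N(h_i)},\qquad
Z_i':=\frac{\eta_i^N(h_{i,k})}{\hat\eta_i^N(h_{i,k})}.
\]
The recursion for $h_{i,k}$ gives $\hat\eta_i^N(h_{i,k})/\hat\eta_i^N(h_i)=B_{i-1}$ for $j<i\le k$.
Consequently $B_i=B_{i-1}Z_i'/Z_i$ for $j<i<k$, and $v_k=u_kB_{k-1}$.

Let $f\ge0$ be a bounded function of location, and let $b\in\{0,1,2\}$.
By exchangeability, Lemma \ref{lem:step}(a) and \eqref{eq:linear},
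\begin{align*}
\bbE[p_i(f)(Z_i'/Z_i)^b\mid\calF_{i-1}]
&=\bbE\Bigg[\frac{(h_if)(X_i(1))}{\hat\eta_i^N(h_i)}\,Z_i^{-1-b}(Z_i')^b\,\Bigg|\,\calF_{i-1}\Bigg]\\
&=(1+O(\rho))\,p_{i-1}(P_{i-1}f).
\end{align*}
The relative error is uniform in $f$.
Starting from $f=P_{k-1}h_k/N$ and iterating $L$ times, we obtain
\[
\bbE[u_k(B_{k-1}/B_j)^b]=(1+O(\sqrt\kappa))\,N^{-1}\bbE[p_j(P_j\cdots P_{k-1}h_k)].
\]
The expectation on the right does not depend on $b$.
Combining the three values of $b$ therefore yields
\begin{equation}\label{eq:square}
\bbE[u_k(B_{k-1}/B_j-1)^2]\le C\sqrt\kappa\,\bbE[u_k].
\end{equation}
Since $\eta_j(h_j)=\eta_j(h_{j,k})$, the infimum of $h_{j,k}/h_j$ is at most one and its supremum is at least one.
Lemma \ref{lem:h}(c) then shows that $B_j=1+O(e^{-1/\sqrt\kappa})$, whatever the locations in generation $j$.
Together with \eqref{eq:square} and the Cauchy--Schwarz inequality, this proves \eqref{eq:uv}.

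\textbf{Part 2.} Fix $t<\infty$, and consider generations $j<l\le0$ with $\sum_{k=j+1}^lc_k\le t$.
We show that
\begin{equation}\label{eq:total}
\sum_{k=j+1}^l\bbE[u_k+v_k]=O(1).
\end{equation}
Define functions of location by
\[
\chi_k:=\sum_{i=k+1}^0\Big(\frac1NP_k\cdots P_{i-1}h_i-c_i\Big).
\]
The probability measures $\pi_k:=h_k\eta_k$ satisfy $\pi_kP_k=\pi_{k+1}$ and $\pi_i(h_i)=Nc_i$.
Thus each summand has mean zero under $\pi_k$.
By Lemma \ref{lem:h}(b), its oscillation is at most $\rho(1-\eps)^{i-k}$.
Hence
\begin{equation}\label{eq:poisson}
|\chi_k|\le\kappa,\qquad\chi_{k-1}=P_{k-1}(\chi_k+h_k/N-c_k).
\end{equation}
In particular, $\hat p_k(\chi_k)=p_{k-1}(\chi_{k-1})-u_k+c_k$.
Apply \eqref{eq:crude} with $F(x)=x$ and $f=\chi_k/\kappa$, and sum over $k$, to get
\[
\sum_{k=j+1}^l\bbE[u_k]\le t+2\kappa+C\kappa\sum_{k=j+1}^l\bbE[v_k].
\]
By \eqref{eq:uv} we have $\bbE[v_k]\le2\bbE[u_k]$, so the last term can be absorbed into the left-hand side.
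This proves \eqref{eq:total}.

\textbf{Part 3.} Let $y_k$ be the colour marginal of $p_k$, viewed as a point of the simplex in $\mathbb R^A$ with vertices $e_b$, $b\in A$.
Let
\[
\calL F(y):=\frac12\sum_{b,b'\in A}y(b)\big(1_{\{b=b'\}}-y(b')\big)\partial_b\partial_{b'}F(y)
\]
be the Wright--Fisher generator.
It does not raise the degree of a polynomial, so $e^{s\calL}$ acts on polynomials as a matrix exponential.
On the simplex, $\calL F(y)=\sum_by(b)\Gamma_F(y,e_b)$.
For $j<l$ as in Part 2 and a fixed polynomial $F$, put
\[
F_k:=\exp\Bigg(\sum_{i=k+1}^lc_i\,\calL\Bigg)F,\qquad j\le k\le l.
\]
We claim that
\begin{equation}\label{eq:WF}
\bbE[F(y_l)]=\bbE[F_j(y_j)]+O(\kappa^{1/4}).
\end{equation}

The $F_k$ have bounded degrees and coefficients, and $F_{k-1}=F_k+c_k\calL F_k+O(c_k^2)$ coefficientwise.
Write $1_b$ for the indicator of colour $b$, and define
\[
V_k:=F_k(y_k)+\sum_{b\in A}p_k(\chi_k1_b)\,\Gamma_{F_k}(y_k,e_b)=F_k(y_k)+O(\kappa).
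\]
Abbreviate $\Gamma_b:=\Gamma_{F_k}(y_{k-1},e_b)$.
The colour marginal of $\hat p_k$ is $y_{k-1}$, so \eqref{eq:fine} gives
\[
\bbE[F_k(y_k)\mid\calF_{k-1}]=F_k(y_{k-1})+\sum_b\frac{\hat p_k(h_k1_b)}N\Gamma_b+O\big(\sqrt\rho\,v_k+|v_k-u_k|\big).
\]
The second term of $V_k$ is $\kappa$ times a polynomial in the variables $p_k(1_b)$ and $p_k(\chi_k1_b/\kappa)$.
By \eqref{eq:crude}, \eqref{eq:linear} and \eqref{eq:poisson}, its conditional expectation is
\[
\sum_b\Big(p_{k-1}(\chi_{k-1}1_b)-\frac{\hat p_k(h_k1_b)}N+c_ky_{k-1}(b)\Big)\Gamma_b+O(\kappa v_k).
\]
When the two displays are added, the terms containing $\hat p_k(h_k1_b)$ cancel.
Since $\sum_by_{k-1}(b)\Gamma_b=\calL F_k(y_{k-1})$ and $c_k\le\kappa$, we find that
\[
\bbE[V_k\mid\calF_{k-1}]=V_{k-1}+O\big(\kappa c_k+\sqrt\kappa\,v_k+|v_k-u_k|\big).
\]
Summing over $j<k\le l$ and using \eqref{eq:uv} and \eqref{eq:total} proves \eqref{eq:WF}.

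\textbf{Part 4.} Fix $0=t_0<t_1<\cdots<t_r$ and an integer $d$.
Put $k_i:=-\tau_N(t_i)$, and take $A=[d]^r$.
Before generation $k_r$ every particle has colour $(1,\ldots,1)$.
In generation $k_i$, for $1\le i\le r$, we replace the $i$th coordinate of each particle's colour by an independent uniform element of $[d]$.
Otherwise colours are inherited.

Each particle has mass at most $\rho$ under $p_{k_i}$.
The replacement therefore changes the frequency vector from $y$ to $J_iy$, up to an error of order $\sqrt\rho$ in $L^2$, where $J_i$ is the linear map which averages over the $i$th coordinate.
Between replacements \eqref{eq:WF} applies, and $\sum_{k_i<k\le k_{i-1}}c_k\to t_i-t_{i-1}$.
Alternating these two facts shows that, for each polynomial $F$, the expectation $\bbE[F(y_0)]$ converges to a limit which depends only on $F$, $d$ and $t_1,\ldots,t_r$.

Because $h_0=1$, the vector $y_0$ contains the unweighted colour frequencies.
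By exchangeability, the colours of particles $1,\ldots,n$ in generation zero thus have a limiting joint law which is the same for all sequences of models covered by the theorem.
The partition of $[n]$ according to the $i$th colour coordinate equals $G^{N,n}_{\tau_N(t_i)}$ for every $i$, except on an event of probability at most $rn^2/d$.
One sequence covered by the theorem is the neutral Wright--Fisher model, with $\gamma_N=1$, $\delta_N=0$ and $\tau_N(t)=\lfloor Nt\rfloor$.
Its genealogy converges to the Kingman coalescent \cite{Kin82b}.
Letting $N\to\infty$ and then $d\to\infty$ proves convergence of finite-dimensional distributions in general.

Finally, cover a bounded time interval by a grid of mesh $\Delta$.
The Kingman $n$-coalescent has probability $O(\Delta)$ of losing a block in the first cell, or of losing two blocks within some pair of consecutive cells.
This event depends only on the values at grid points, so the same bound holds for $G^{N,n}_{\tau_N(\cdot)}$ in the limit.
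Every jump reduces the number of blocks, so off this event all jumps are at least $\Delta$ apart from each other and from zero.
Convergence in the $J_1$ topology follows from \cite[Chapter 3, Corollary 7.4 and Theorem 7.8]{EK86}.
\end{proof}

\section{Results for a particular two-type model}\label{sec:example}

We now show that, for fixed $\gamma$, the range in Theorem \ref{thm:kingman} cannot be enlarged.
The proofs for this section are in Appendix \ref{app:example}.

\subsection{A multiple-merger limit}

Fix $\gamma=1+s>1$, $\theta\ge0$ and $\omega\in(1,3/2)$.
For large $N$, consider the time-homogeneous model on $\calX=\{0,1\}$ with
\begin{equation}\label{eq:model}
g(0)=1,\qquad g(1)=\gamma,\qquad M(1,\{1\})=\delta:=\frac{1-\theta/\sqrt N}{\gamma},\qquad M(0,\{1\})=\mu:=N^{-\omega}.
\end{equation}
It belongs to $\calC(\gamma,\delta)$, and $\delta\le1/\gamma<1$.
Replacing each type by a unit interval gives an equivalent model with Lebesgue densities, as required in \cite{KJJS24}.

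Recall that in the $\Lambda$-coalescent each set of $j\ge2$ blocks out of $n$ merges at rate
\[
\lambda_{n,j}:=\int x^{j-2}(1-x)^{n-j}\Lambda(\rmd x).
\]
For $n\ge1$ and $x\ge0$ define
\[
I_n(x):=\int_0^\infty u^{n-1}e^{-u^2/2-xu}\rmd u,\qquad
\vartheta:=\theta\sqrt{2/s},\qquad
\psi(n):=\frac{I_{n+1}(\vartheta)}{I_n(\vartheta)},
\]
and let
\[
T_N:=\frac1{\mu\sqrt{2sN}}=\frac{N^{\omega-1/2}}{\sqrt{2s}}.
\]

\begin{thm}\label{thm:lambda}
There is a unique finite measure $\Lambda$ on $(0,1]$ such that
\begin{equation}\label{eq:Lambda}
\int\big(1-(1-x)^n\big)x^{-2}\Lambda(\rmd x)=\psi(n)\qquad\text{for all }n\ge1.
\end{equation}
For the stationary particle system with model \eqref{eq:model} and every fixed $n$, the finite-dimensional distributions of $(G^{N,n}_{\lfloor tT_N\rfloor})_{t\ge0}$ converge to those of the $\Lambda$-coalescent on $[n]$.
If $\theta=0$, then for every $\gamma>1$,
\begin{equation}\label{eq:explicit}
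\Lambda(\rmd x)=\sqrt{\frac2\pi}\,\frac{x^{1/2}}{(2-x)^{3/2}}\,\rmd x.
\end{equation}
\end{thm}

\begin{rem}
Informally, a new type-1 mutant starts a nearly critical branching process.
With probability of order $N^{-1/2}$, it reaches size $\sqrt N$ and lasts for about $\sqrt N$ generations.
Its members then have of order $N$ mutated children in total.
The outbreak thus replaces a positive fraction of the population, although type 1 remains rare throughout.
Rapid mutation removes the fit type but leaves its descendants in place.
\end{rem}

\subsection{Arbitrary time changes}

A multiple merger on the timescale $T_N$ can consist of binary mergers in quick succession, which a random timescale such as that of \cite{KJJS24} could separate.
Hence Theorem \ref{thm:lambda} does not by itself exclude a Kingman limit.
The order in which the blocks merge does exclude it.

\begin{prop}\label{prop:timechange}
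A sequence of particle systems which satisfies the convergence in Theorem \ref{thm:lambda} along a subsequence does not have a Kingman limit.
\end{prop}

In particular, the conclusion of \cite[Theorem 1]{KJJS24} fails for \eqref{eq:model}.
This happens with fixed fitnesses whose ratio can be arbitrarily close to one, a bounded mixing time for mutation, and a diverging coalescence time.

\subsection{Sharpness of the threshold}

\begin{thm}\label{thm:sharp}
Fix $\gamma>1$.
\begin{enumerate}
\item[(i)] Let $\delta_N\in[0,1]$.
Every sequence of particle systems whose $N$th model lies in $\calC(\gamma,\delta_N)$ has a Kingman limit if and only if $\sqrt N(1-\gamma\delta_N)\to+\infty$.
\item[(ii)] Let $\delta\in[0,1]$.
Every sequence of particle systems driven by a single model in $\calC(\gamma,\delta)$, not depending on $N$, has a Kingman limit if and only if $\gamma\delta<1$.
\end{enumerate}
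\end{thm}

The counterexamples in both parts have two types.
Those in (i) are stationary, while that in (ii) has a time-dependent mutation kernel.

\appendix

\section{Proofs for the two-type model}\label{app:example}

\subsection{Outbreaks of the fit type}

Fix $\beta$ with $0<2\beta<\omega-1$, and note that $\beta<1/4$.
In this appendix $N$ is large, and the constants $c,C>0$ may depend on $\gamma,\theta,\omega,\beta$ and $n$.
The number $K_k$ of type-1 particles is a Markov chain.
From state $K$ it moves to
\begin{equation}\label{eq:chain}
K'\sim\mathrm{Bin}(N,m/N),\qquad m=m(K):=N\,\frac{\gamma\delta K+\mu(N-K)}{N+sK}.
\end{equation}
We have $m/N\le1/\gamma$, and
\begin{equation}\label{eq:mean}
cK\le m\le K-cK^2/N+N\mu\qquad(1\le K\le N).
\end{equation}
To study one excursion, we start the chain at time $0$ and run it forwards.
Write $\bbE_i$ for expectation given $K_0=i$, and put
\[
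\sigma:=\min\{k\ge1:K_k=0\},\qquad z_k:=K_k/\sqrt N.
\]

\begin{lem}\label{lem:excursion}
For $1\le i\le N$,
\[
\bbE_i[\sigma]\le CiN^\beta,\qquad\bbE_i\Bigg[\sum_{k<\sigma}(z_k+z_k^3)\Bigg]\le Ci^2N^\beta.
\]
The same bounds hold if $\mu$ is replaced by zero in \eqref{eq:chain}.
\end{lem}

\begin{proof}
Let $\alpha:=1-2\beta$ and $K\ge1$.
By strict concavity,
\[
x^\alpha\le1+\alpha(x-1)-c\min\{(x-1)^2,1\}\qquad(x\ge0).
\]
The variable $K'$ has variance at least $cm$ and fourth central moment at most $Cm^2$.
The Paley--Zygmund inequality gives $\bbP(|K'-m|\ge c\sqrt m)\ge c$.
Taking $x=K'/m$, and then using \eqref{eq:mean} and $N\mu\to0$, we obtain
\[
\bbE[(K')^\alpha]\le m^\alpha(1-c/K)\le K^\alpha-c\big(K^{\alpha-1}+K^{\alpha+1}/N\big)\le K^\alpha-cN^{-\beta}.
\]
For the last step, consider $K\le\sqrt N$ and $K>\sqrt N$ separately.
Optional stopping proves the first bound.

Next, \eqref{eq:mean} gives $\bbE[(K')^2]\le m^2+m\le K^2-cK^3/N+5K$.
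Optional stopping and division by $\sqrt N$ yield
\[
c\,\bbE_i\Bigg[\sum_{k<\sigma}z_k^3\Bigg]\le\frac{i^2}{\sqrt N}+5\,\bbE_i\Bigg[\sum_{k<\sigma}z_k\Bigg].
\]
All these expectations are finite, and $5z\le cz^3/2+C$ for $z\ge0$.
The second bound now follows from the first.
No step required $\mu>0$.
\end{proof}

From $K_0=0$ we have $K_1\sim\mathrm{Bin}(N,\mu)$, so that $\bbE_0[K_1^2]\le2N\mu$.
Lemma \ref{lem:excursion} therefore implies
\begin{equation}\label{eq:cycle}
\bbE_0[\sigma-1]+\bbE_0\Bigg[\sum_{k<\sigma}(z_k+z_k^3)\Bigg]\le C\mu N^{1+\beta}\to0.
\end{equation}
If a generation contains $K$ particles of type 1, then a type-0 particle in the next generation has a type-1 parent with probability
\[
q(K):=\frac{\gamma(1-\delta)K}{\gamma(1-\delta)K+(1-\mu)(N-K)}.
\]
Given the types, a lineage traced back from time $\sigma$ to time $0$ thus visits type 1 with probability
\[
Y:=1-\prod_{k<\sigma}(1-q(K_k)).
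\]

\begin{lem}\label{lem:impact}
For each $n\ge1$, we have $T_N\,\bbE_0[1-(1-Y)^n]\to\psi(n)$.
\end{lem}

\begin{proof}
We have $I_n'=-I_{n+1}$, and integration by parts gives
\begin{equation}\label{eq:recursion}
I_{n+2}(x)+xI_{n+1}(x)=nI_n(x).
\end{equation}
For real $K\ge0$, put $f(K):=I_n(\vartheta+K\sqrt{2s/N})/I_n(\vartheta)$.
Then $0<f\le f(0)=1$ and $|f^{(j)}|\le CN^{-j/2}$ for $j\le3$.
By \eqref{eq:recursion},
\begin{equation}\label{eq:ode}
\frac12f''(K)-\Big(\frac\theta{\sqrt N}+\frac{sK}N\Big)f'(K)=\frac{ns}Nf(K).
\end{equation}
Define $e(K):=(1-q(K))^n\,\bbE[f(K')]-f(K)$.
At $K=0$,
\begin{equation}\label{eq:e0}
e(0)=N\mu f'(0)+O(\bbE_0[K_1^2]/N)=-\psi(n)/T_N+O(\mu).
\end{equation}
For $1\le K\le N$ and $z:=K/\sqrt N$, we claim that
\begin{equation}\label{eq:eK}
|e(K)|\le CE,\qquad\text{where }E:=N^{-3/4}(z+z^3)+\mu\sqrt N.
\end{equation}
This is trivial if $z>N^{1/4}$, because then $E>1$.
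Otherwise, \eqref{eq:chain} gives
\begin{align*}
m-K&=-\theta z-sz^2+O\big((z^2+z^3)/\sqrt N+N\mu\big),\\
\mathrm{Var}(K')&=K+O(z+z^2+N\mu),\qquad\bbE|K'-m|^3=O(K^{3/2}).
\end{align*}
Expanding $f(K')$ around $m$, and then $f(m)$ and $f''(m)$ around $K$, we get
\[
\bbE[f(K')]=f(K)+(m-K)f'(K)+\tfrac12\mathrm{Var}(K')f''(K)+O\Big(\frac{(m-K)^2}N+\frac{K|m-K|+K^{3/2}}{N^{3/2}}\Big).
\]
The remainder is $O(E)$, since $z^4/N\le N^{-3/4}z^3$ and $(K/N)^{3/2}=N^{-3/4}z^{3/2}$.
Substituting the mean and variance and using \eqref{eq:ode} gives
\[
\bbE[f(K')]=(1+nsK/N)f(K)+O(E).
\]
Since $\gamma(1-\delta)=s+\theta/\sqrt N$, we also have $(1-q(K))^n=1-nsK/N+O((z+z^2)/N)$.
Multiplying the two expansions proves \eqref{eq:eK}.

Let $D_k:=\prod_{l<k}(1-q(K_l))^n\le1$.
The process $D_kf(K_k)$ has conditional mean increments $D_ke(K_k)$, and it equals $(1-Y)^n$ at time $\sigma$.
By optional stopping, \eqref{eq:eK} and \eqref{eq:cycle},
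\[
\big|\bbE_0[(1-Y)^n]-1-e(0)\big|\le C\big(N^{-3/4}+\mu\sqrt N\big)\mu N^{1+\beta}=o(\mu\sqrt N).
\]
Together with \eqref{eq:e0}, this proves the lemma.
\end{proof}

\subsection{The genealogy}

\begin{proof}[Proof of Theorem \ref{thm:lambda}]
We first identify $\Lambda$.
The polynomials $(1-(1-x)^n)/x$, $n\ge1$, span all polynomials.
By Lemma \ref{lem:impact}, the measures $T_N\,x\,\bbP_0(Y\in\rmd x)$ therefore converge weakly to a finite measure $\nu$ on $[0,1]$.
It is the only measure against which these polynomials have integrals $\psi(n)$.
By the Cauchy--Schwarz inequality and \eqref{eq:recursion},
\begin{equation}\label{eq:psi}
\psi(n)^2\le I_{n+2}(\vartheta)/I_n(\vartheta)\le n.
\end{equation}
Hence $\nu(\{0\})\le\psi(n)/n\to0$.
Thus $\Lambda(\rmd x):=x\,\nu(\rmd x)$ is the unique solution of \eqref{eq:Lambda}, and
\begin{equation}\label{eq:rates}
T_N\,\bbE_0[Y^j(1-Y)^{n-j}]\to\lambda_{n,j}\qquad(2\le j\le n).
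\end{equation}
If $\theta=0$, then $\psi(n)=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$.
With $w=1-x$, integration by parts gives
\[
\int_0^1\frac{1-(1-x)^n}{(x(2-x))^{3/2}}\,\rmd x=\int_0^1\frac{1-w^n}{(1-w^2)^{3/2}}\,\rmd w=n\int_0^1\frac{w^n}{\sqrt{1-w^2}}\,\rmd w=\sqrt\pi\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}.
\]
This proves \eqref{eq:explicit}.

Next consider one \emph{cycle}, meaning the particle system from time $0$ to time $\sigma$ when $K_0=0$.
Cycles of length one are included.
Call a type-1 particle with a type-0 parent a \emph{founder}.
Its \emph{clan} consists of itself and its descendants along lines made up entirely of type-1 particles.
If $K_1>0$, call the clan of the lowest-indexed founder at time $1$ the \emph{first clan}.

The conditional mean number of founders in any generation is at most $N\mu$.
By \eqref{eq:cycle}, the expected number of clans in the cycle other than the first is at most
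\[
\bbE_0[(K_1-1)^+]+N\mu\,\bbE_0[\sigma-1]\le C(N\mu)^2N^\beta.
\]
A clan with $J\le K$ current members has $\mathrm{Bin}(N,\gamma\delta J/(N+sK))$ members in the next generation.
Since $J/(N+sJ)$ increases with $J$, the clan is dominated, conditionally on the history up to its birth, by the chain \eqref{eq:chain} with $\mu=0$ started from one.
By Lemma \ref{lem:excursion}, its expected total size is at most $CN^{1/2+\beta}$.
The total number $S$ of particles in clans other than the first thus satisfies
\begin{equation}\label{eq:others}
\bbE_0[S]/N\le C\mu\sqrt N\cdot\mu N^{1+2\beta}=o(1/T_N).
\end{equation}

Condition on all types in the cycle and on the parents of all type-1 particles.
By \eqref{eq:dynamics}, the type-0 particles then choose their parents independently.
Those at time $k+1$ choose parent $i$ with probability proportional to $g(X_k(i))M(X_k(i),\{0\})$, and this probability is at most $C/N$.
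From particles $1,\ldots,n$ at time $\sigma$, run $n$ conditionally independent backward chains with these transition probabilities.
A chain at a type-1 particle moves to its known parent.
The true lineages can be coupled to agree with the chains up to and including the first generation in which two chains occupy the same type-0 particle.

We discard two events.
The first is that some chain visits a clan other than the first.
A chain can enter a clan only from a type-0 particle, so this has probability at most $C\bbE_0[S]/N$.
The second is that two chains at distinct particles, at least one of them of type 0, move to the same type-0 parent.
This has probability at most $C\bbE_0[\sigma]/N$.
Both probabilities are $o(1/T_N)$, by \eqref{eq:others}, \eqref{eq:cycle} and $T_N=o(N)$.

Off these events, all chains which visit type 1 pass through the founder of the first clan, and no other chain meets any chain.
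Two chains can then share a type-0 particle only at time $0$, so the chains are the true lineages.
Conditionally, each chain visits type 1 independently with probability $Y$.
By \eqref{eq:rates}, the cycle merges exactly a given set of $j\ge2$ lineages, and no others, with probability $(\lambda_{n,j}+o(1))/T_N$.
Every other non-trivial outcome has probability $o(1/T_N)$.

Finally, return to the stationary system indexed by $k\le0$.
Kac's formula and \eqref{eq:cycle} give $\bbP(K_0=0)=1/\bbE_0[\sigma]\to1$.
Given this event, the earlier visits to the all-zero configuration divide the past into i.i.d.\ cycles.
By exchangeability, the ancestral partition observed at these visits is a Markov chain.
We have shown that its transition matrix is $\mathrm{Id}+(Q+o(1))/T_N$, where $Q$ is the generator of the $\Lambda$-coalescent on $[n]$.
When sped up by $T_N$, it therefore converges to that coalescent.
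By \eqref{eq:cycle}, the most recent $\lfloor tT_N\rfloor$ cycles span $tT_N+o(T_N)$ generations in probability.
The partitions only become coarser with time, and the limit has no fixed jump times.
Hence the finite-dimensional distributions have the same limit when time is counted in generations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:timechange}]
The process $G^{N,n}$ visits at most $n$ distinct partitions, and the Kingman $n$-coalescent visits exactly $n$.
If there were a Kingman limit, the time change would thus omit none of them with probability tending to one.
The list of partitions visited by $G^{N,n}$ would then converge in law to the jump chain of the Kingman coalescent.

Let $H_n$ be the event that the list contains a partition with exactly one non-singleton block, of some size $j$ with $4\le j\le n-2$.
By \cite{Kin82a}, the Kingman jump chain visits a given partition with $b$ blocks of sizes $n_1,\ldots,n_b$ with probability
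\[
\frac{(n-b)!\,b!\,(b-1)!}{n!\,(n-1)!}\,n_1!\cdots n_b!.
\]
Summing over the partitions in $H_n$, its probability under the Kingman coalescent is at most
\[
\sum_{j=4}^{n-2}(n-j+1)\binom{n-1}{j-1}^{-1}=O(1/n).
\]

For the $\Lambda$-coalescent, the total merger rate from $n$ blocks is at most $\psi(n)\le\sqrt n$, by \eqref{eq:Lambda} and \eqref{eq:psi}.
The strict Cauchy--Schwarz inequality gives $\psi(2)>\psi(1)$, so $\Lambda$ is not concentrated at $1$.
By Fatou's lemma, the rate of mergers of between $4$ and $n-2$ blocks has lower limit at least $\Lambda((0,1))>0$ as $n\to\infty$.
For large $n$, the first merger therefore produces $H_n$ with probability at least $c_0/\sqrt n$, where $c_0>0$ does not depend on $n$.

Convergence of finite-dimensional distributions, applied on increasingly long and fine grids, gives $\liminf_N\bbP(H_n)\ge c_0/\sqrt n$ for $G^{N,n}$ along the subsequence.
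For large fixed $n$, this contradicts the Kingman bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Sufficiency in both parts follows from Theorem \ref{thm:kingman}.

Suppose that the condition in (i) fails.
Then there is a $\theta\ge0$ such that $\delta_N\ge(1-\theta/\sqrt N)/\gamma$ along a subsequence.
Use the stationary system with model \eqref{eq:model} for large $N$ in this subsequence, and a model in $\calC(1,0)$ for all other $N$.
By Theorem \ref{thm:lambda} and Proposition \ref{prop:timechange}, there is no Kingman limit.

For (ii), it suffices to construct a counterexample in $\calC(\gamma,1/\gamma)$.
We first note a bound valid for all models with fitness ratio at most $\gamma$.
If a particle has $J$ descendants in one generation, then the number $J'$ in the next is conditionally binomial with mean at most $\gamma J$.
Thus $\bbE[(J')^2]\le2\gamma^2\bbE[J^2]$.
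It follows that two given particles share an ancestor $\ell$ generations earlier with probability at most $(2\gamma^2)^\ell/(N-1)$.

Take the potential in \eqref{eq:model}, let $M_k(1,\{1\})=1/\gamma$, and let
\[
M_k(0,\{1\})=N_j^{-\omega}\qquad\text{for }-\ell_j\le k<-\ell_{j-1}.
\]
Here $\ell_0=0$, and the increasing sequences $N_j$ and $\ell_j$ are chosen alternately, as follows.
Given $\ell_{j-1}$, take $N_j$ so large that $N_j^{-\omega}\le1/\gamma$, and that both $\ell_{j-1}/T_{N_j}$ and $(2\gamma^2)^{\ell_{j-1}}/(N_j-1)$ are at most $1/j$.
The $N_j$-particle chain with model \eqref{eq:model} and $\theta=0$ is finite, irreducible and aperiodic.
We can therefore take $\ell_j$ so large that, from any state in generation $-\ell_j$, it is within $1/j$ of stationarity in total variation by generation $-\ell_{j-1}-\lceil jT_{N_j}\rceil$.
This defines a model which does not depend on $N$.
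A particle system indexed by all $k\le0$ exists for each $N$, by compactness of the set of laws on $\{0,1\}^N$.

Now let $N=N_j$.
With probability tending to one, generation $-\ell_{j-1}$ consists of type 0 only, and the sample has $n$ distinct ancestors in it.
Given the all-zero configuration in that generation, the later generations are independent of the earlier ones.
Hence the convergence in Theorem \ref{thm:lambda} holds along $(N_j)$, and Proposition \ref{prop:timechange} applies.
\end{proof}

\section{Technical lemmas}\label{app:lemmas}

Write $\osc f:=\sup f-\inf f$.
Part (a) of the next lemma is a standard stability estimate; compare \cite{GDM17}.

\begin{lem}\label{lem:h}
Consider a model in $\calC(\gamma,\delta)$ with $\gamma\delta<1$.
In the notation of Section \ref{sec:kingman}, the following hold for $k<l\le0$.
\begin{enumerate}
\item[(a)] $\sup h_{k,l}\le R\inf h_{k,l}$.
\item[(b)] $\osc(P_kf)\le(1-\eps)\osc f$ for every bounded measurable $f:\calX\to\mathbb R$.
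\item[(c)] $\sup(h_{k,l}/h_k)\le\big(1-(1-\eps)^{l-k}\big)^{-2}\inf(h_{k,l}/h_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $h>0$ and $\sup h\le R\inf h$.
By \eqref{eq:class},
\[
\sup M_kh\le\inf M_kh+\delta\osc h\le(1-\delta+\delta R)\inf M_kh.
\]
Since $\gamma(1-\delta+\delta R)=R$, part (a) follows by backward induction from $h_{l,l}=1$.

Fix $x,y\in\calX$, and let $\nu:=M_k(x,\cdot)\wedge M_k(y,\cdot)$, which has mass at least $1-\delta$.
For $h$ as above and $z\in\{x,y\}$,
\[
M_kh(z)-\nu(h)\le\delta\sup h\le\frac{\delta R}{1-\delta}\nu(h)=\frac{1-\eps}{\eps}\nu(h).
\]
Thus $\nu(h)\ge\eps M_kh(z)$, and so, for bounded $f$,
\begin{equation}\label{eq:overlap}
\frac{M_k(hf)(z)}{M_kh(z)}\ge\eps\frac{\nu(hf)}{\nu(h)}+(1-\eps)\inf f.
\end{equation}
Taking $h=h_{k+1}$, and applying this to $f$ at $y$ and to $-f$ at $x$, proves (b).

For (c), put $f_k:=h_{k,l}/h_k$ and $d_k:=(\inf f_k/\sup f_k)^{1/2}$.
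Apply \eqref{eq:overlap} at $y$ to the pair $(h_{k+1},f_{k+1})$, and at $x$ to the pair $(h_{k+1,l},1/f_{k+1})$.
With $\bar f:=\nu(h_{k+1,l})/\nu(h_{k+1})$, this gives
\[
f_k(y)\ge\eps\bar f+(1-\eps)\inf f_{k+1},\qquad\frac1{f_k(x)}\ge\frac\eps{\bar f}+\frac{1-\eps}{\sup f_{k+1}}.
\]
Multiplying these bounds and using the Cauchy--Schwarz inequality, we obtain $d_k\ge\eps+(1-\eps)d_{k+1}$.
Hence $1-d_k\le(1-\eps)^{l-k}$, which is (c).
\end{proof}

\begin{lem}\label{lem:step}
Let $1\le R\le\sqrt N$ and $\rho:=R/N$.
Let $(W_i,W_i',f_i)_{i\in[N]}$ be i.i.d., where $W_i$ and $W_i'$ lie in $[1/R,R]$ and have mean one, and $f_i\in[-1,1]^d$.
Let $Z$ and $Z'$ be the averages of the $W_i$ and of the $W_i'$.
\begin{enumerate}
\item[(a)] For $b\in\{0,1,2\}$, we have $\bbE[Z^{-1-b}(Z')^b\mid W_1,W_1',f_1]=1+O(\rho)$, with a universal implied constant.
\item[(b)] Let $x:=\bbE[W_1f_1]$ and $v:=\bbE[W_1^2]/N$.
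For a polynomial $F$, with $\Gamma_F$ as in \eqref{eq:Gamma},
\[
\bbE\Bigg[F\Bigg(\frac{\sum_iW_if_i}{\sum_iW_i}\Bigg)\Bigg]=F(x)+\frac1N\bbE[W_1^2\,\Gamma_F(x,f_1)]+O(\sqrt\rho\,v).
\]
The implied constant depends only on $d$ and on bounds for the first three derivatives of $F$ on $[-1,1]^d$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $\bbE[W_1^2]\le R$, so that $v\le\rho$, and likewise for $W_1'$.

(a) Given the first triple, $Z-1$ and $Z'-1$ have means and second moments of order $\rho$.
When $Z,Z'\in[1/2,2]$,
\[
Z^{-1-b}(Z')^b=1-(1+b)(Z-1)+b(Z'-1)+O\big((Z-1)^2+(Z'-1)^2\big).
\]
By Bernstein's inequality, the complementary event has conditional probability at most $Ce^{-cN/R}\le Ce^{-c\sqrt N}$.
On that event, both the left-hand side and the linear terms are $O(R^5)$.
Its contribution is therefore $O(1/N)$, which is $O(\rho)$.

(b) Let $U:=N^{-1}\sum_iW_i(f_i-x)$, so that the argument of $F$ is $x+U/Z$.
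Then
\[
F(x+U/Z)=F(x)+\big(1-(Z-1)\big)\nabla F(x)\cdot U+\tfrac12U^\top\nabla^2F(x)U+O\big(|U|^3+|Z-1|^3\big).
\]
For $|Z-1|\le1/2$ this is Taylor's theorem.
Otherwise $|U|\le CZ\le3C|Z-1|$, so $F(x+U/Z)-F(x)$ and the other displayed terms are each $O(|Z-1|^3)$.
Now
\[
\bbE[U]=0,\qquad\bbE[(Z-1)U]=\frac{\bbE[W_1^2(f_1-x)]}N,\qquad\bbE[UU^\top]=\frac{\bbE[W_1^2(f_1-x)(f_1-x)^\top]}N,
\]
which gives the main term.
Both $U$ and $Z-1$ are averages of centred i.i.d.\ terms which are $O(R)$ and have second moment $O(Nv)$.
Their second moments are thus $O(v)$, and their fourth moments are $O(v^2+\rho^2v)=O(\rho v)$.
By the Cauchy--Schwarz inequality, their third absolute moments are $O(\sqrt\rho\,v)$.
\end{proof}

\end{document}
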